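# Robustness Raises the Horizon Exponent of Generalization in Finite Lipschitz Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to powers of $\log T$, how many sampled contexts are needed to learn a near-optimal policy over a horizon $T$ in the nominal and kernel-robust contextual Markov decision processes of Xie et al. We consider time-homogeneous models of fixed finite size with unobserved rewards. The model is Lipschitz in a hidden $d$-dimensional context, which affects $m$ transition probabilities. In an expected fraction $\rho$ of the periods, an adversary who does not see the context selects one of $K\ge2$ kernels. If $m+5$ states and two actions are allowed, the minimax number of contexts for an optimality gap $\epsilon T$ is $\widetilde\Theta(T^{\gamma_\rho}/\epsilon^2)$ for large $T$ and small $\epsilon$, and sample average approximation attains it. The exponent is the value of an explicit max-min problem. When $d$ divides $m$ and $K\ge d$, it equals $d(1-2^{-m/d})$ at $\rho=0$, $d(1-(1+K/d)^{-m})$ for $0<\rho<1$, and $d(1-2^{-Km/d})$ at $\rho=1$. Every positive radius raises the exponent, and for $m=d$ and large $K$ it nearly doubles.

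## 1 Introduction

A treatment policy is trained on finitely many patients and then applied to others. Contextual Markov decision processes (MDPs) [3] describe this situation by treating each patient as a hidden context drawn from a population. Xie, Wang, Ding, Wang, and Li [15] recently used this model for adaptive cancer therapy, and proved two guarantees for the sample average approximation (SAA). For finite models, their bound on the number of contexts is exponential in the horizon $T$. For models that are Lipschitz in a $d$-dimensional context, they showed that $\widetilde O((T/\epsilon)^{\max\{2,d\}})$ contexts give an optimality gap of $\epsilon T$. They also introduced a game in which an adversary chooses among $K$ generating kernels with probability $\rho$ in each period. In their experiments, training against this adversary cost little nominal performance.

Their guarantees come without lower bounds and are stated only for the nominal problem. Earlier work does not settle the matter. Tamar, Soudry, and Zisselman [13] showed that SAA can need exponentially many contexts, using a state space that grows with $T$. Ye et al. [17] gave upper bounds through covering numbers of the policy class, and Rimon, Tamar, and Adler [9] gave upper bounds for populations with a Hölder density. The lower bounds of [8] concern observed contexts, and those of [5] count episodes in an unknown latent MDP. Recent bounds for robust MDPs [7, 16] count sampled transitions of a single environment. To our knowledge, the optimal dependence on $T$ for a finite Lipschitz model with an arbitrary population has been determined for neither formulation of [15].

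We determine it for both. Throughout, the size of the model, its Lipschitz constant, and the parameters $d$, $K$, and $\rho$ are fixed, and $m$ denotes the number of transition probabilities affected by the context. We obtain three results.

First, SAA needs only $\widetilde O(T^{\gamma_\rho}/\epsilon^2)$ contexts, for every policy class and every radius $\rho\in[0,1]$, with an explicit exponent $\gamma_\rho<d$. For finite Lipschitz models, this improves the dependence on $T$ in both guarantees of [15] and extends them to the robust game.

Second, once $m+5$ states and two actions are allowed, no learner improves on this bound in the worst case by more than a power of $\log T$, for large $T$ and small $\epsilon$. The usual count of distinguishable distributions in a regular parametric family [10] would suggest the nominal exponent $\min\{d,m\}/2$. That value is too small whenever $m>d$. For a scalar context, the correct exponents for $m=1,2,3,\ldots$ are $1/2,3/4,7/8,\ldots$

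Finally, robustness has a statistical price, since $\gamma_\rho>\gamma_0$ for every $\rho>0$. The adversary does not see the context, but it can learn about the context by experimenting with its kernels. The robust value therefore depends on finer features of the population than the nominal value does. The resulting lower bound holds even for choosing between two fixed policies.

Section 2 defines the learning problem, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

We recall the game of [15] in Section 2.1, and define its sample complexity in Section 2.2.

### 2.1 Robust Contextual MDPs

A *model* has finite state, action, and observation spaces $\mathcal X,\mathcal A,\mathcal Y$, an observation map $O:\mathcal X\to\mathcal Y$, and a compact context space $\mathcal C\subset[0,1]^d$. Each context $c$ has an initial distribution $\mu_c$, a reward $r_c:\mathcal X\times\mathcal A\to[0,1]$, and generating kernels $P_c^{(1)},\ldots,P_c^{(K)}$. None of these depends on time. We impose the Lipschitz conditions of [15, Section 2.1] on every kernel, namely

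$$
\max\Big\{d_{\rm TV}(\mu_c,\mu_{c'}),\ d_{\rm TV}\big(P^{(k)}_c(\cdot|x,a),P^{(k)}_{c'}(\cdot|x,a)\big),\ |r_c(x,a)-r_{c'}(x,a)|\Big\}\le L\|c-c'\|_2 \tag{2.1}
$$

for all $c,c',x,a,k$.

An episode starts from a hidden context $c$, drawn from a population $\mathcal D$, and a state $x_0\sim\mu_c$. The controller's policy $\pi$ chooses $a_t$ from the history $h_t=(y_0,a_0,\ldots,y_t)$, where $y_t=O(x_t)$. As in [15], rewards are not part of the history. Simultaneously, the adversary's policy $\sigma$ proposes an index $k_t$, using $h_t$ and its own earlier proposals. Both players may randomize. The next state is drawn from $Q_c^{(k_t)}(\cdot|x_t,a_t)$, where

$$
Q_c^{(k)}=(1-\rho)\bar P_c+\rho P_c^{(k)},\qquad \bar P_c=\frac1K\sum_{k=1}^KP_c^{(k)}. \tag{2.2}
$$

Let $J(\pi,\sigma;c)$ be the expectation of $\sum_{t=0}^{T-1}r_c(x_t,a_t)$. The controller maximizes

$$
V_\rho(\pi;\mathcal D)=\min_\sigma\ \mathbb E_{c\sim\mathcal D}\,J(\pi,\sigma;c).
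$$

This is the kernel-robust problem of [15, Section 2.3.2]. At $\rho=0$, it is the nominal contextual MDP with kernel $\bar P_c$.

### 2.2 Learning from Sampled Contexts

The *row* of a pair $(x,a)$ is the map $(c,k)\mapsto P^{(k)}_c(\cdot|x,a)$. Its *support* is the set of next states that have positive probability for some $(c,k)$. The number of *context-dependent transition probabilities* is the sum of $|\text{support}|-1$ over the distinct rows that vary with $c$. Identical rows are counted once, and the total is at most $|\mathcal X|(|\mathcal X|-1)|\mathcal A|$.

Fix integers $d,m\ge1$ and $K,S,A\ge2$, together with $L>0$ and $\rho\in[0,1]$. Let $\mathfrak M$ be the class of models that satisfy (2.1), have $|\mathcal X|\le S$ and $|\mathcal A|\le A$, and have at most $m$ context-dependent transition probabilities. The letter $C$ denotes positive constants that depend only on $(d,m,K,S,A,L,\rho)$.

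A learner knows the model, observes independent contexts $c_1,\ldots,c_N\sim\mathcal D$, and returns a policy $\hat\pi$, possibly at random. Given a policy class $\Pi$, we call the learner *$\epsilon$-accurate* if, for every population $\mathcal D$,

$$
V_\rho(\hat\pi;\mathcal D)\ge\sup_{\pi\in\Pi}V_\rho(\pi;\mathcal D)-\epsilon T
$$

with probability at least $4/5$, where $\hat\pi\in\Pi$. Let $N_\rho(T,\epsilon)$ be the least $N$ for which every model in $\mathfrak M$ admits an $\epsilon$-accurate learner for the class of all history-dependent policies. SAA is the learner that maximizes $V_\rho(\pi;\widehat{\mathcal D}_N)$ over $\Pi$, where $\widehat{\mathcal D}_N$ is the empirical distribution.

## 3 Main Results

We introduce the exponent in Section 3.1, state the matching bounds in Sections 3.2 and 3.3, and compare the nominal and robust problems in Section 3.4.

### 3.1 A Max-Min Formula for the Exponent

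For integers $n,g\ge1$, a vector $u\in[0,1/2]^n$, and $s\in[0,1]$, define

$$
\psi(u_i,s)=\min\{u_i,(s-u_i)_+\},\qquad \Phi_g(u,s)=d(1-s)+g\sum_{i=1}^n\psi(u_i,s),
$$

and set

$$
\Gamma(n,g)=\max_{u\in[0,1/2]^n}\ \min_{s\in[0,1]}\Phi_g(u,s).
$$

The horizon exponent is

$$
\gamma_\rho=\Gamma(n,g),\qquad\text{where}\quad (n,g)=\begin{cases}(m,1),&\rho=0,\\ (m,K),&0<\rho<1,\\ (Km,1),&\rho=1.\end{cases} \tag{3.1}
$$

Informally, $T^{\gamma_\rho}$ counts the contexts that can be told apart within one episode. From $T$ observations, a probability of order $T^{2u_i-1}$ can be measured to accuracy $T^{u_i-1}$. On a cube of contexts with side $T^{s-1}$, it therefore takes at most about $T^{\psi(u_i,s)}$ distinguishable values, and there are about $T^{d(1-s)}$ such cubes.

Small probabilities thus act as fine scales. For $d=1$, a probability of order one locates $c$ to within $T^{-1/2}$. A second probability, oscillating in $c$ with height and period $T^{-1/2}$, refines this to $T^{-3/4}$. An adversary can measure $K$ versions of each probability. For $0<\rho<1$, the mixture (2.2) forces these versions to have the same order of magnitude, while at $\rho=1$ their orders are unrelated. This accounts for the three cases in (3.1).

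**Proposition 1.** *The following statements hold.*

*(i) If $n=\nu d+n_0$ with integers $\nu\ge0$ and $0\le n_0<d$, then $\Gamma(n,1)=d(1-2^{-\nu})+n_02^{-\nu-1}$.*

*(ii) If $g\ge d$, then $\Gamma(n,g)=d\big(1-(1+g/d)^{-n}\big)$.*

*(iii) For every $\rho\in(0,1)$, we have $0<\gamma_0<\gamma_\rho\le\gamma_1<d$.*

These closed forms cover every case except $0<\rho<1$ with $K<d$. The theorems below hold in that case as well, with the exponent given by (3.1).

### 3.2 An Improved Guarantee for SAA

**Theorem 1.** *Consider any model in $\mathfrak M$, any population $\mathcal D$, any class $\Pi$ of history-dependent policies, and $T\ge2$. Let $n$ be as in (3.1), and let $\delta\in(0,1)$. With probability at least $1-\delta$, every SAA solution $\hat\pi_N$ satisfies*

$$
V_\rho(\hat\pi_N;\mathcal D)\ge\sup_{\pi\in\Pi}V_\rho(\pi;\mathcal D)-CT\sqrt{\frac{T^{\gamma_\rho}(\log T)^n}{N}}-T\sqrt{\frac{2\log(1/\delta)}{N}}.
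$$

For finite models, the rate in $N$ is therefore $N^{-1/2}$ in every dimension, and the population needs no regularity. The proof draws the transitions in advance, as is common for bandits [6, Section 4.6]. A variance argument of the kind used for smoothed empirical measures [2] then reduces the problem to a Shtarkov sum [12]. The main step is Lemma 1, which bounds this sum by $T^{\Gamma(n,g)}$ up to logarithms.

### 3.3 A Matching Lower Bound for All Learners

**Theorem 2.** *Suppose $S\ge m+5$. There exist $T_0$ and $\epsilon_0>0$, depending only on the fixed parameters, such that for all $T\ge T_0$ and $0<\epsilon\le\epsilon_0$,*

$$
N_\rho(T,\epsilon)\ge\frac{T^{\gamma_\rho}}{C\,\epsilon^2(\log T)^{\gamma_\rho+1}}.
$$

*The bound is witnessed by a model, depending on $T$ and $\epsilon$, with $m+5$ fully observed states and two actions. If $\rho>0$, the same number of contexts is necessary when $\Pi$ consists only of the two constant policies.*

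Under the conditions of Theorem 2, the two theorems give

$$
N_\rho(T,\epsilon)=\widetilde\Theta\big(T^{\gamma_\rho}/\epsilon^2\big),
$$

where only constants and powers of $\log T$ are hidden.

The hard model distributes the binary digits of the context among transition probabilities of different magnitudes. Lipschitz continuity restricts where each digit can go, and the best placement is a maximum bipartite matching. By König's theorem, its size is governed by the same minimum over $s$ that appears in the upper bound. Encoding a parameter in several coordinates to gain precision goes back to Shannon [11], and Cantor-type sets are a familiar source of Lipschitz maps with large images [4].

In the resulting model, the best first action reveals whether a distribution on about $T^{\gamma_\rho}$ points is close to uniform. We then invoke the hardness of tolerant uniformity testing, due to Valiant and Valiant [14], in the form proved by Canonne et al. [1].

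### 3.4 The Statistical Price of Robustness

Table 1 illustrates the exponents for $d=4$ and $K=32$, the values used in [15].

**Table 1.** The exponent $\gamma_\rho$ for $d=4$ and $K=32$. The nominal Lipschitz guarantee of [15] has exponent $4$.

| $m$ | $\rho=0$ | $0<\rho<1$ | $\rho=1$ |
|---|---|---|---|
| 1 | $1/2$ | $32/9\approx3.56$ | $255/64\approx3.98$ |
| 2 | $1$ | $320/81\approx3.95$ | $4(1-2^{-16})$ |
| 4 | $2$ | $4(1-9^{-4})$ | $4(1-2^{-32})$ |
| 8 | $3$ | $4(1-9^{-8})$ | $4(1-2^{-64})$ |

We draw three conclusions. First, $\gamma_0<d$ for every $m$, while $\gamma_0\to d$ as $m\to\infty$. For $d\ge2$, the exponent $d$ of [15] can thus be lowered for every fixed model size, but no smaller exponent works for all sizes.

Second, if $m\ge d$, then $\gamma_0\ge d/2$, and hence $\gamma_\rho<2\gamma_0$. The factor two is sharp. For $m=d$ and any $\rho>0$, the ratio $\gamma_\rho/\gamma_0$ tends to two as $K\to\infty$.

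Third, a small policy class does not remove this cost. By Hoeffding's inequality, $O(\epsilon^{-2})$ contexts suffice to choose between two policies in the nominal problem. For any fixed $\rho>0$, the same choice can require $\widetilde\Omega(T^{\gamma_\rho}/\epsilon^2)$ contexts.

These are worst-case statements at a fixed radius. The constants depend on $\rho$, and our $\epsilon_0$ tends to zero as $\rho\downarrow0$. The prostate cancer simulator of [15] has a continuous state space and lies outside $\mathfrak M$, so Table 1 makes no claim about it.

## 4 Concluding Remarks

For finite Lipschitz contextual MDPs with at least $m+5$ states allowed, we have identified the minimax number of sampled contexts up to powers of $\log T$, for large $T$ and small $\epsilon$. SAA attains it at every radius, and every positive radius raises its exponent. Our lower bound uses rewards that depend on the context and are not observed, as the formulation of [15] permits. We have not determined the exponents for context-independent rewards, nor the exact powers of $\log T$.

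## References

[1] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022. arXiv:2106.13414.

[2] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory*, 2020.

[3] A. Hallak, D. Di Castro, and S. Mannor. Contextual Markov decision processes. arXiv:1502.02259, 2015.

[4] T. Keleti, A. Máthé, and O. Zindulka. Hausdorff dimension of metric spaces and Lipschitz maps onto cubes. *Int. Math. Res. Not.*, 2014.

[5] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.

[6] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[7] M. Li, Y. Hu, D. Kuhn, and Y. Li. Robust Markov decision processes on continuous state spaces. arXiv:2605.28706, 2026.

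[8] A. Modi, N. Jiang, S. Singh, and A. Tewari. Markov decision processes with continuous side information. *ALT*, 2018.

[9] Z. Rimon, A. Tamar, and G. Adler. Meta reinforcement learning with finite training tasks: A density estimation approach. *NeurIPS*, 2022.

[10] J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory*, 1996.

[11] C. E. Shannon. Communication in the presence of noise. *Proc. IRE*, 1949.

[12] Y. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inform. Transm.*, 1987.

[13] A. Tamar, D. Soudry, and E. Zisselman. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. *AAAI*, 2022.

[14] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[15] C. Xie, X. Wang, Y. Ding, H. Wang, and Y. Li. Robust reinforcement learning for dynamic treatment regimes under model and measurement uncertainty. arXiv:2610.22336, 2026.

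[16] Y. Yang, Y. Chen, and Y. Chi. Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.

[17] H. Ye, X. Chen, L. Wang, and S. S. Du. On the power of pre-training for generalization in RL: Provable benefits and hardness. *ICML*, 2023.

## Appendix A. Supplementary Proofs for Section 3

### A.1 The Exponent

For fixed $u_i\in[0,1/2]$, the function $\psi(u_i,\cdot)$ vanishes on $[0,u_i]$, has slope one on $[u_i,2u_i]$, and equals $u_i$ on $[2u_i,1]$. Extended by the same formula to all nonnegative arguments, $\psi$ is positively homogeneous, and it is $1$-Lipschitz in its first argument.

**Proof of Proposition 1.** (i) Let $u$ have $d$ entries equal to $2^{-j}$ for each $j=1,\ldots,\nu$, and $n_0$ entries equal to $2^{-\nu-1}$. Every point lies in at most $d$ of the intervals $(u_i,2u_i)$, so $\Phi_1(u,\cdot)$ is nonincreasing. Its minimum is $\Phi_1(u,1)=\sum_iu_i$, which is the claimed value.

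For the reverse inequality, put $w_0=2^{-\nu}$ and $w_j=2^{j-1-\nu}$ for $1\le j\le\nu$. These weights sum to one, and $\sum_{j<i}w_j=w_i$ for $1\le i\le\nu$. If $v\in[2^{-i-1},2^{-i}]$ with $1\le i\le\nu$, then

$$
\sum_{j=0}^\nu w_j\psi(v,2^{-j})=w_iv+w_i(2^{-i}-v)=2^{-\nu-1}.
$$

If $v\le2^{-\nu-1}$, the same sum is at most $v\le2^{-\nu-1}$. Since $\sum_jw_j2^{-j}=2^{-\nu}+\nu2^{-\nu-1}$, every $u$ satisfies

$$
\min_s\Phi_1(u,s)\le\sum_jw_j\Phi_1(u,2^{-j})\le d(1-2^{-\nu})+(n-\nu d)2^{-\nu-1}.
$$

(ii) Take any $u$, ordered so that $u_1\ge\cdots\ge u_n$. Let $F=\min_s\Phi_g(u,s)$ and $F_j=d-F+g\sum_{i>j}u_i$. The choice $s=1$ gives $d\le F_0$, and the choice $s=u_j$ gives $du_j\le F_j$. Hence $F_{j-1}=F_j+gu_j\le(1+g/d)F_j$. Iterating yields $d\le(1+g/d)^n(d-F)$, which is the upper bound.

Conversely, take $u_i=(1+g/d)^{-i}$ and write $u_0=1$. Since $g\ge d$, we have $u_1\le1/2$, and the intervals $(u_i,2u_i)$, $1\le i\le n$, are disjoint. The slope of $\Phi_g(u,\cdot)$ is $g-d\ge0$ on these intervals and $-d$ elsewhere. Its minimum is therefore attained at some $u_j$ with $0\le j\le n$. Using $gu_i=d(u_{i-1}-u_i)$, we obtain

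$$
\Phi_g(u,u_j)=d(1-u_j)+g\sum_{i>j}u_i=d(1-u_n).
$$

(iii) Part (i) gives $0<\gamma_0<d$ and $\gamma_1<d$. Repeating each entry of $u$ exactly $K$ times shows that $\Gamma(m,K)\le\Gamma(Km,1)$. Now let $u$ attain $\Gamma(m,1)$, and put $u'=3u/4$. For $s\le3/4$, homogeneity gives

$$
\Phi_K(u',s)\ge\Phi_1(u',s)=\tfrac d4+\tfrac34\Phi_1(u,4s/3)\ge\tfrac d4+\tfrac34\gamma_0.
$$

For $s\ge3/4$, we have $\Phi_K(u',s)\ge K\sum_iu_i'=\frac{3K}4\Phi_1(u,1)\ge\frac32\gamma_0$. Both lower bounds exceed $\gamma_0$. ∎

### A.2 The Upper Bound

We begin with a bound for independent coins whose biases are Lipschitz in the context and comparable within groups.

**Lemma 1.** *Let $E\subset[0,1]^d$ be nonempty, $\alpha\in(0,1)$, and $\beta\ge1$. For $i\le n$ and $l\le g$, let $\theta_{i,l}:E\to[0,1-\alpha]$ be $\beta$-Lipschitz, with $\theta_{i,l}\le\beta\theta_{i,l'}$ for all $i,l,l'$. Let $\phi_c$ be the law of a table $\omega\in\{0,1\}^{ng\times T}$ with independent entries, containing $T$ tosses of each coin $\theta_{i,l}(c)$. Then, for $T\ge2$,*

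$$
Z:=\sum_\omega\sup_{c\in E}\phi_c(\omega)\le C(\log T)^n\,T^{\Gamma(n,g)},
$$

*where $C$ depends only on $d,n,g,\alpha,\beta$.*

**Proof.** Partition $E$ into *cells* according to the integer vector $\big(\lfloor\sqrt{T\theta_{i,l}(c)}\rfloor\big)_{i,l}$. We show that each cell contributes at most a constant to $Z$, and then count the cells.

Let $f_\theta$ be the law of $T$ tosses of a coin with bias $\theta$, and let $X$ be the number of heads. For $0<\theta\le1-\alpha$,

$$
\sum_{\omega'\in\{0,1\}^T}|\partial_\theta f_\theta(\omega')|=\frac{\mathbb E|X-T\theta|}{\theta(1-\theta)}\le\sqrt{\frac T{\alpha\theta}}.
$$

Thus, on any closed interval $I\subset[0,1-\alpha]$ over which $\sqrt{T\theta}$ varies by at most one,

$$
\sum_{\omega'}\sup_{\theta\in I}f_\theta(\omega')\le1+\int_I\sqrt{\frac T{\alpha\theta}}\,d\theta\le1+\frac2{\sqrt\alpha}.
$$

Since $\phi_c$ is a product over the coins, $Z$ is at most $(1+2/\sqrt\alpha)^{ng}$ times the number of nonempty cells.

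To count them, assign to each $c$ the vector $u\in[0,1/2]^n$ for which $T^{u_i}$ is the largest power of two not exceeding $\max\{1,\sqrt{T\theta_{i,1}(c)}\}$. At most $C(\log T)^n$ vectors occur. Fix one, let $E_u$ be the set of its contexts, and fix $s\in[0,1]$. Cover $[0,1]^d$ by at most $2^dT^{d(1-s)}$ cubes of side $T^{s-1}$.

On $E_u$, comparability gives $\sqrt{T\theta_{i,l}}\le CT^{u_i}$. If $u_i>0$, it also gives $\sqrt{T\theta_{i,l}}\ge T^{u_i}/C$. In that case, any $c,c'\in E_u$ in the same cube satisfy

$$
\Big|\sqrt{T\theta_{i,l}(c)}-\sqrt{T\theta_{i,l}(c')}\Big|=\frac{T|\theta_{i,l}(c)-\theta_{i,l}(c')|}{\sqrt{T\theta_{i,l}(c)}+\sqrt{T\theta_{i,l}(c')}}\le CT^{s-u_i}.
$$

Whether or not $u_i>0$, the integer $\lfloor\sqrt{T\theta_{i,l}}\rfloor$ therefore takes at most $CT^{\psi(u_i,s)}$ values on the part of $E_u$ in one cube. Hence $E_u$ meets at most $CT^{\Phi_g(u,s)}$ cells. Minimizing over $s$ and summing over $u$ proves the lemma. ∎

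**Proof of Theorem 1.** We represent the context-dependent transitions by coins, and then bound the sampling error uniformly over both players' policies.

*Step 1: reduction to coins.* To each distinct context-dependent row, associate dice whose faces are the states in its support. If $\rho=0$, there is one die, with law $\bar P_c(\cdot|x,a)$. If $\rho>0$, there are $K$ dice, with laws $Q_c^{(k)}(\cdot|x,a)$.

For each $c$, select a *pivot* face of every die, breaking ties in a fixed order. If $\rho\in\{0,1\}$, take the most likely face of that die, and set $\alpha=1/S$. If $0<\rho<1$, take the most likely face under $\bar P_c(\cdot|x,a)$ for all $K$ dice of the row, and set $\alpha=(1-\rho)/S$. Every pivot has probability at least $\alpha$. The pivots partition $\mathcal C$ into at most $S^{Km}$ Borel sets. Fix one nonempty such set $E$.

On $E$, order the faces of each die with the pivot last, using a common order for the dice of one row when $0<\rho<1$. A die with probabilities $p_1,\ldots,p_f$ is simulated by independent coins with biases

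$$
\theta_j=\frac{p_j}{p_j+\cdots+p_f},\qquad j<f.
$$

The outcome is the first $j$ whose coin shows heads, or $f$ if there is none. Since $p_f\ge\alpha$, we have $p_j\le\theta_j\le p_j/\alpha$ and $\theta_j\le1-\alpha$. By (2.1), the numerator and denominator are $L$-Lipschitz, so $\theta_j$ is $(2L/\alpha)$-Lipschitz on $E$.

If $\rho\in\{0,1\}$, let each coin form its own group. If $0<\rho<1$, group the $K$ coins that belong to the same row and face. These are comparable within a factor $K/((1-\rho)\alpha)$, because $(1-\rho)\bar P_c\le Q_c^{(k)}\le K\bar P_c$ entrywise. After adding groups of zero-bias coins if necessary, Lemma 1 applies with the pair $(n,g)$ in (3.1).

*Step 2: uniform deviation.* Draw the table $\omega\sim\phi_c$ before the episode. Whenever period $t$ uses a context-dependent row, read the outcome of the appropriate die from column $t$. That column is independent of the past, so the trajectory has the correct law.

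Given $(x_0,\omega)$, the law of the trajectory no longer depends on $c\in E$. Let $G_{\pi,\sigma}(x_0,\omega,x,a)\in[0,T]$ be the conditional expected number of visits to $(x,a)$. Then

$$
\mathbf 1_E(c)J(\pi,\sigma;c)=\sum_{x_0,\omega,x,a}G_{\pi,\sigma}(x_0,\omega,x,a)\,F_{x_0,\omega,x,a}(c),
$$

where $F_{x_0,\omega,x,a}(c)=\mu_c(x_0)\phi_c(\omega)r_c(x,a)$ on $E$, and is zero elsewhere. These functions do not depend on the policies. For fixed $(x_0,x,a)$, abbreviate them by $F_\omega$. We have

$$
\begin{aligned}
\sum_\omega\mathbb E\Big|\int F_\omega\,d(\widehat{\mathcal D}_N-\mathcal D)\Big|
&\overset{(a)}\le\frac1{\sqrt N}\sum_\omega\Big(\int F_\omega^2\,d\mathcal D\Big)^{1/2}\\
&\overset{(b)}\le\frac1{\sqrt N}\sum_\omega\Big(\sup_{c\in E}\phi_c(\omega)\Big)^{1/2}\Big(\int_E\phi_c(\omega)\,\mathcal D(dc)\Big)^{1/2}
\overset{(c)}\le\sqrt{\frac ZN}.
\end{aligned}
$$

Here (a) bounds the variance of an empirical mean, (b) uses $0\le F_\omega(c)\le\phi_c(\omega)$ on $E$, and (c) is the Cauchy–Schwarz inequality.

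Define $\Xi=\sup_{\pi,\sigma}\big|\int J(\pi,\sigma;\cdot)\,d(\widehat{\mathcal D}_N-\mathcal D)\big|$, with the supremum over all policies of both players. Summing over $(x_0,x,a)$ and over the sets $E$, and applying Lemma 1, gives

$$
\mathbb E\,\Xi\le CT\sqrt{T^{\gamma_\rho}(\log T)^n/N}.
$$

Replacing one sampled context changes $\Xi$ by at most $T/N$. By McDiarmid's inequality, $\Xi\le\mathbb E\,\Xi+T\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$. Finally, $|V_\rho(\pi;\widehat{\mathcal D}_N)-V_\rho(\pi;\mathcal D)|\le\Xi$ for every $\pi$, so the optimality gap of any SAA solution is at most $2\Xi$. ∎

### A.3 The Lower Bound

The next lemma constructs a large set of contexts that is encoded by Lipschitz functions at the scales prescribed by $\Gamma$.

**Lemma 2.** *For every integer $H\ge1$, there exist integers $v_1,\ldots,v_n\in[0,H/2]$, a set $\mathcal Z\subset[0,1/3]^d$ with*

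$$
2^{H\Gamma(n,g)-ng}\le|\mathcal Z|\le2^{dH},
$$

*and maps $b_{i,l}:\mathcal Z\to\{0,\ldots,2^{v_i}-1\}$ for $i\le n$ and $l\le g$, such that $z\mapsto(b_{i,l}(z))_{i,l}$ is injective and*

$$
2^{v_i-H}|b_{i,l}(z)-b_{i,l}(z')|\le6H\|z-z'\|_2\qquad\text{for all }z,z'\in\mathcal Z. \tag{A.1}
$$

**Proof.** Let $u$ attain $\Gamma(n,g)$, and put $v_i=\lfloor Hu_i\rfloor$. A *digit* of level $j$ is a triple $(i,l,j)$ with $H-2v_i<j\le H-v_i$. A *slot* of level $j$ is a pair $(e,j)$ with $1\le e\le d$ and $1\le j\le H$. Form a bipartite graph by joining each digit to all slots whose level is at most its own.

Consider a vertex cover, and let $j$ be the largest level of a digit outside it, with $j=0$ if there is none. The cover contains all slots of level at most $j$ and all digits of level above $j$. Its size is therefore at least

$$
dj+g\sum_i\psi(v_i,H-j)\ge H\Phi_g(u,1-j/H)-ng\ge H\Gamma(n,g)-ng.
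$$

By König's theorem, there is a matching with at least this many edges. It has at most $dH$ edges.

Label each edge of the matching by $0$ or $1$. Let $\iota$ assign that label to both endpoints, and assign $0$ to all unmatched vertices. For each labeling, define

$$
z_e=\frac1{3H}\sum_{j=1}^H(H+1-j)2^{-j}\iota(e,j),\qquad b_{i,l}=\sum_{j=H-2v_i+1}^{H-v_i}2^{H-v_i-j}\iota(i,l,j).
$$

Then $z\in[0,1/3]^d$ and $0\le b_{i,l}<2^{v_i}$, and the integers $b_{i,l}$ determine the labeling.

Take two different labelings, and let $(e,j)$ be a slot of smallest level on which they differ. The slots of coordinate $e$ with level above $j$ have total weight at most $(H-j)2^{-j}/(3H)$. Consequently,

$$
\|z-z'\|_2\ge|z_e-z_e'|\ge\frac{2^{-j}}{3H}.
$$

In particular, different labelings give different points, and we let $\mathcal Z$ be the set of these points. Every digit of level below $j$ is unmatched or matched to a slot of level below $j$, so the two labelings agree on it. Hence $2^{v_i-H}|b_{i,l}-b_{i,l}'|\le2^{1-j}$, which proves (A.1). ∎

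We also need the following special case of [1, Theorem 1.1 and Corollary 3.2]. Write $U_M$ for the uniform distribution on $M$ points.

**Lemma 3** (Canonne, Jain, Kamath, and Li)**.** *There are absolute constants $\zeta\in(0,1/16]$ and $\eta_0,C_0,M_0>0$ with the following property. Let $M\ge M_0$ and $0<\eta\le\eta_0$. Any test that, from independent samples of an unknown distribution $p$ on $M$ points, distinguishes $\|p-U_M\|_1\le\zeta\eta$ from $\|p-U_M\|_1\ge\eta$ with probability at least $4/5$ needs at least $M/(C_0\eta^2\log M)$ samples.*

**Proof of Theorem 2.** We build a model in which one player, the *bettor*, decodes part of the context and then bets on a hidden label. If $\rho=0$, the bettor is the controller, and we set $(\chi,\bar\rho)=(1,1)$. If $\rho>0$, the bettor is the adversary, and we set $(\chi,\bar\rho)=(-1,\rho)$.

*Step 1: contexts.* Take $(n,g)$ from (3.1), and put

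$$
\kappa=\frac{\min\{1,L\}}{6m},\qquad B=\Big\lfloor\frac{T-1}2\Big\rfloor,\qquad R=\Big\lfloor\frac B{2K}\Big\rfloor.
$$

For large $T$, let $H\ge1$ be the largest integer such that

$$
H2^H\le\frac{\bar\rho^2\kappa R}{64Km}. \tag{A.2}
$$

Then $T/(C\log T)\le2^H\le T$. Lemma 2 gives a set $\mathcal Z$ whose size $M$ satisfies

$$
C^{-1}(T/\log T)^{\gamma_\rho}\le M\le T^d. \tag{A.3}
$$

Define $\Delta_i=\kappa2^{v_i-H}/H$ and $q_{i,l}(z)=\Delta_ib_{i,l}(z)$. By (A.1), each $q_{i,l}$ is $6\kappa$-Lipschitz. Moreover,

$$
q_{i,l}(z)\le\Delta_i2^{v_i}=\frac{\Delta_i^2H2^H}{\kappa}\le\kappa. \tag{A.4}
$$

A context is a pair $(z,\lambda)\in\mathcal Z\times\{-1,1\}$. We place it at the point $z$ if $\lambda=-1$, and at $z+(2/3,0,\ldots,0)$ if $\lambda=1$.

*Step 2: the model.* The actions are $\pm1$. The $m+5$ states, all observed, are $\mathrm{start}$, $\mathrm{out}$, the faces $0,\ldots,m$, and two bet states $\oplus,\ominus$. The initial state is $\mathrm{start}$, and the transitions are as follows.

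- From $\mathrm{start}$, action $-1$ leads to the absorbing state $\mathrm{out}$, and action $+1$ leads to face $0$.
- From a face, the process moves to a bet state. If $\rho=0$, its sign is the action. If $\rho>0$, kernel $1$ leads to $\oplus$, kernel $2$ leads to $\ominus$, and every other kernel chooses uniformly between them.
- From a bet state, under either action, a die is rolled. Kernel $k$ gives face $j\ge1$ the probability $q_{j,1}(z)$ if $\rho=0$, the probability $q_{j,k}(z)$ if $0<\rho<1$, and the probability $q_{(j-1)K+k,1}(z)$ if $\rho=1$. Face $0$ receives the remaining probability, which is positive by (A.4).

The reward is $1/2$ at $\mathrm{start}$ and at the faces, $(1+\kappa\lambda)/2$ at $\oplus$, and $(1-\kappa\lambda)/2$ at $\ominus$. At $\mathrm{out}$, it is $1/2+8\chi\epsilon T/(T-1)$, which lies in $[0,1]$ for $\epsilon\le1/32$. The first action $-1$ therefore earns

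$$
V_{\rm out}=T/2+8\chi\epsilon T.
$$

Only the row of the die can depend on the context, and its support has at most $m+1$ states. Two contexts with the same label have equal rewards, and their dice differ in total variation by at most $6m\kappa\|z-z'\|_2\le L\|z-z'\|_2$. Two contexts with different labels are at distance at least $1/3$, while their dice and rewards differ by at most $m\kappa\le L/6$. The model thus belongs to $\mathfrak M$.

*Step 3: decoding.* Suppose the first action is $+1$. Then $x_{2j}$ is the $j$th bet state, whose sign we denote by $\xi_j$, and $x_{2j+1}$ is the outcome of the $j$th roll. The total reward is

$$
\frac T2+\frac\kappa2\sum_{j=1}^B\lambda\xi_j. \tag{A.5}
$$

The conditional mean of each $\xi_j$ lies in $[-\bar\rho,\bar\rho]$, and the bettor can select either endpoint.

Split the first $KR$ rolls into $K$ blocks of length $R$. If $\rho>0$, let the adversary propose kernel $k$ for the rolls of block $k$. Write $\hat Q_k(j)$ for the frequency of face $j$ in that block. An unbiased estimate of the probability that kernel $k$ gives to face $j$ is $\hat Q_1(j)$ if $\rho=0$, and otherwise

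$$
\frac1\rho\Big(\hat Q_k(j)-\frac{1-\rho}K\sum_{k'=1}^K\hat Q_{k'}(j)\Big).
$$

This gives an estimate $\hat q_{i,l}$ of each $q_{i,l}(z)$. It is a linear combination of frequencies whose absolute coefficients sum to at most $2/\bar\rho$. In each of the three regimes, every frequency with a nonzero coefficient has mean at most $\max_{l'}q_{i,l'}(z)$. By (A.4), Minkowski's inequality, Chebyshev's inequality, and (A.2),

$$
\operatorname{Var}(\hat q_{i,l})\le\frac{4\Delta_i^2H2^H}{\bar\rho^2\kappa R},\qquad\mathbb P\big(|\hat q_{i,l}-q_{i,l}(z)|\ge\Delta_i/2\big)\le\frac1{4Km}.
$$

There are $ng\le Km$ estimates. Rounding $\hat q_{i,l}/\Delta_i$ to the nearest integer thus recovers all the $b_{i,l}(z)$ with probability at least $3/4$. By injectivity, the bettor has an estimate $\hat z\in\mathcal Z$ with $\mathbb P(\hat z=z\mid z)\ge3/4$ for every $z$.

*Step 4: the value of betting.* For a distribution $p$ on $\mathcal Z$, define a population by

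$$
\mathcal D_p(z,1)=\frac{p(z)}2,\qquad\mathcal D_p(z,-1)=\frac1{2M}.
$$

Put $\tau=\|p-U_M\|_1$ and $\Lambda=\kappa\bar\rho B/16$, and abbreviate $V_\rho(\cdot\,;\mathcal D_p)$ by $V$. For a policy $\pi$, let $\pi^+$ be the policy obtained by replacing its first action by $+1$.

Given $z$, the law of the states and actions does not depend on $\lambda$. Under any $\pi^+$ and $\sigma$, we therefore have

$$
\mathbb E[\lambda\xi_j]=\frac12\sum_z\Big(p(z)-\frac1M\Big)\mathbb E[\xi_j\mid z]. \tag{A.6}
$$

This is at most $\bar\rho\tau/2$ in absolute value, and (A.5) yields

$$
|V(\pi^+)-T/2|\le4\Lambda\tau\qquad\text{for every }\pi. \tag{A.7}
$$

Let $\varsigma(z)=1$ if $p(z)\ge1/M$, and $\varsigma(z)=-1$ otherwise. Consider the bettor that decodes as in Step 3 and bets as follows. In the first $KR$ bets it selects the mean $\bar\rho$, so that (A.6) vanishes. In each later bet it selects the mean $\chi\bar\rho\,\varsigma(\hat z)$. Since $\varsigma(z)\,\mathbb E[\varsigma(\hat z)\mid z]\ge1/2$, each later bet satisfies $\chi\,\mathbb E[\lambda\xi_j]\ge\bar\rho\tau/4$. There are at least $B/2$ later bets, so

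$$
\begin{cases}V(\pi^+)\ge T/2+\Lambda\tau\ \text{ for some }\pi,&\text{if }\rho=0,\\ V(\pi^+)\le T/2-\Lambda\tau\ \text{ for every }\pi,&\text{if }\rho>0.\end{cases} \tag{A.8}
$$

*Step 5: reduction from testing.* Set $\eta=16\epsilon T/\Lambda$, so that $\eta\le C\epsilon$. Choose $\epsilon_0\le1/32$ and $T_0$ so that $\eta\le\eta_0$ and $M\ge M_0$. The latter is possible by (A.3), because $\gamma_\rho>0$. Call $p$ *near* if $\tau\le\zeta\eta$, and *far* if $\tau\ge\eta$. In the near case $4\Lambda\tau\le4\epsilon T$, and in the far case $\Lambda\tau\ge16\epsilon T$.

Let $V^*=\sup_\pi V(\pi)$, and let $w$ be the probability that $\pi$ starts with action $+1$. This action is independent of the context, and the adversary cannot affect $V_{\rm out}$. Hence

$$
V^*-V(\pi)=(1-w)(V^*-V_{\rm out})+w\big(V^*-V(\pi^+)\big),
$$

and both terms are nonnegative. Suppose that $V^*-V(\pi)\le\epsilon T$. From (A.7) and (A.8) we obtain two cases.

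- If $\rho>0$ and $p$ is near, or $\rho=0$ and $p$ is far, then $V^*-V_{\rm out}\ge4\epsilon T$. Therefore $w\ge3/4$.
- If $\rho>0$ and $p$ is far, or $\rho=0$ and $p$ is near, then $V^*-V(\pi^+)\ge V_{\rm out}-V(\pi^+)\ge4\epsilon T$. Therefore $w\le1/4$.

The model does not depend on $p$, and one sample from $p$ suffices to simulate one context from $\mathcal D_p$. Given an $\epsilon$-accurate learner that uses $N$ contexts, we can thus distinguish near from far with $N$ samples and probability at least $4/5$, by comparing the value of $w$ for its output with $1/2$. Lemma 3 and (A.3) give

$$
N\ge\frac M{C_0\eta^2\log M}\ge\frac{T^{\gamma_\rho}}{C\epsilon^2(\log T)^{\gamma_\rho+1}}.
$$

If $\rho>0$, both (A.7) and (A.8) hold for the policy that always plays $+1$. The argument therefore applies unchanged when $\Pi$ consists of the two constant policies. ∎
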